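# FedSSA Converges at a Rate Set by the Hessian Diagonal, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedSSA compresses $d$-dimensional model updates into $m$ integer counters that can be summed under encryption. For $L$-smooth nonconvex losses, its convergence theorem pays a factor $\Lambda\approx Ld/m$ in the step-size limit, the noise term and the rounding term. We prove that the same algorithm, under the same smoothness, variance and heterogeneity assumptions, pays only $\Lambda=\tilde O(L+\tau/m)$. Here $\tau\le dL$ is the supremum over all models of the $\ell_1$ norm of the Hessian diagonal, and $\tilde O$ hides logarithms of $d/m$ and of the number of rounds. Earlier curvature-based analyses of sketched training use the nuclear norm of the Hessian or a dominating matrix. We give a loss for which both measures are $\Omega(\sqrt d)$ while $L,\tau=O(1)$. For a modified sketch with Gaussian multipliers, an upper bound on the signed Hessian trace suffices. We also show that, in the worst case, $L+\tau/m$ is necessary for FedSSA with a constant step size in the range analyzed.**

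## I. INTRODUCTION

Federated Learning (FL) often protects model updates with secure aggregation or additive homomorphic encryption. Both operate on integers, and their cost grows with the message length. FedSSA [1] shortens the messages with QSRHT Sketch, a quantized subsampled randomized Hadamard transform whose hash functions are redrawn every round.

The main theorem of [1] extends the FedAvg analysis of [2] to this sketch. At compression ratio $r=d/m$, it replaces the smoothness constant $L$ by roughly $rL$. In the leading terms, a message that is $r$ times shorter then needs $r$ times more rounds. The theorem therefore certifies no saving in total encrypted traffic.

Sketching is known to be cheaper when the Hessian has few significant eigenvalues [3]–[5]. In this paper, we show that it is enough to control the *diagonal* of the Hessian. Large eigenvalues produced by off-diagonal entries may be numerous, and the Hessian need not be continuous.

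Our contributions are as follows.

- **A stronger theorem for unmodified FedSSA.** Under the assumptions of [1], we replace $rL$ by $\tilde O(L+\tau/m)$, where $\tau=\sup_w\sum_i|\partial_{ii}F(w)|$ (Theorem 3). The theorem contains that of [1] up to absolute constants, and it also allows client sampling. The gain is substantial when $\tau\ll dL$ and $r$ is large.
- **A variant that needs only the signed trace.** After three small changes, the factor becomes $O((L+\tau_{\rm tr}/m)\ln(er))$, where $\tau_{\rm tr}$ is a global upper bound on $\operatorname{tr}\nabla^2F$. Messages remain additive integers.
- **Separations and tightness.** We separate $\tau$ polynomially from the earlier curvature measures. We also prove a lower bound for constant-step FedSSA, and show that the signed trace does not control one step of the original sketch.

## II. BACKGROUND AND MOTIVATION

### A. Federated Learning

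There are $N$ clients with losses $F_1,\dots,F_N$ on $\mathbb R^d$. Their average $F$ is bounded below by $F_*$, and $\Delta=F(w_0)-F_*$. Training lasts $T$ rounds.

In round $t$, the server selects $K$ clients uniformly without replacement. Each selected client $u$ takes $E$ stochastic gradient steps of size $\eta$ from $w_t$ and reaches $w^u_{t,E}$. It then uploads a sketch of $v^u=(w^u_{t,E}-w_t)/\eta$. Only the sum of the sketches is decrypted.

### B. The Existing Guarantee

Let $\Lambda_0=L(1+\frac{d-1}m)$, and let $\alpha$ be the quantization scale. For $K=N$ and $\eta\le\min\{\frac1{8EL},\frac1{E\Lambda_0}\}$, Theorem 4 of [1] gives

$$\min_t\mathbb E\|\nabla F(w_t)\|^2=O\!\left(\frac{\Delta}{\eta ET}+\eta\Lambda_0\Big(\frac{\sigma_L^2}K+\frac d{KE\alpha^2}\Big)+\eta^2L^2E(\sigma_L^2+E\sigma_G^2)\right).\tag{1}$$

Here $\sigma_L$ bounds the gradient noise and $\sigma_G$ bounds the heterogeneity.

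### C. Motivation

The Hessian of an $L$-smooth function exists almost everywhere. Using essential suprema over $\mathbb R^d$, define

$$\tau_{\rm tr}=\sup\,(\operatorname{tr}\nabla^2F)_+,\qquad \tau=\sup\sum_{i=1}^d|\partial_{ii}F|,\qquad \tau_*=\sup\|\nabla^2F\|_*,$$

where $\|\cdot\|_*$ is the nuclear norm. We always have

$$\tau_{\rm tr}\le\tau\le\tau_*\le dL,$$

so introducing these quantities adds no assumption.

The difference between $\tau$ and $\tau_*$ matters for layered models. Suppose that the model output is affine in each single weight and that the loss is convex in the output. Then, at each point, $\sum_i|\partial_{ii}F|$ equals the trace of the Gauss–Newton matrix. The nuclear norm also counts the interactions between layers.

| Analysis | Sketch | Curvature measure | Further conditions |
|---|---|---|---|
| FedSSA [1] | QSRHT | $dL$ | full participation |
| CORE [3], nonconvex case | dense Gaussian | $\tau_*$ | Lipschitz Hessian |
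| Chen et al. [5] | several, including Hadamard | $\tau_*$ | bounded gradients |
| Theorem 3(a) | QSRHT | $\tau$ | Assumptions 1–3 only |
| Theorem 3(b) | Gaussian variant | $\tau_{\rm tr}$ | Assumptions 1–3 only |

Table I: Curvature measures in nonconvex analyses of sketched training.

## III. OVERVIEW

### A. Design Goals and Challenges

Our goal is a sharper one-round descent inequality for QSRHT Sketch. For a quadratic loss, a covariance calculation suffices. General losses raise two challenges.

**Challenge 1 (C1): The Hessian depends on the sketch.** The decoded update is about $\sqrt r$ times longer than the true update. The Hessian along it may align with the sketching noise, so the two cannot be treated as independent.

**Challenge 2 (C2): The signs are used twice.** The same random signs encode and decode the update. The decoded coordinates are therefore dependent, and rounding makes the dependence nonlinear.

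### B. Our Solution

**Coordinatewise Gaussianization.** For C1, we add independent centered noise to each coordinate, chosen to turn a uniform sign into an exact Gaussian. The resulting change in loss involves only diagonal Hessian entries.

**Information-based decoupling.** For C2, we show that $m$ slightly perturbed counters reveal only $O(m\ln(er))$ nats about the signs. A transport inequality converts this into a coupling with an independent Gaussian.

**A quantitative Liouville bound.** The coupling error is multiplied by the fluctuation of the gradient, which involves off-diagonal entries. We show that a small Laplacian, together with a lower bound on $F$, limits this fluctuation.

All three devices are used only in the analysis.

## IV. DESIGN

We first describe the two sketches (Sections IV-A and IV-B). We then state their descent inequalities (Section IV-C) and the convergence theorem (Section IV-D).

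Throughout, $d$ is a power of two, $1\le m\le d$, $r=d/m$ and $\ell=\ln(er)$. The symbol $\odot$ denotes the entrywise product. The norm $\|x\|_{[m]}$ is the Euclidean norm of the $m$ entries of $x$ that are largest in magnitude. Absolute constants are written $C\ge1$ and $c>0$. As in the analysis of [1], counters are assumed not to overflow.

### A. QSRHT Sketch

We follow the matrix form in Appendix B of [1]. Let $\mathbf H$ be the normalized Walsh–Hadamard matrix. Let $\mathbf D=\operatorname{diag}(D)$ hold independent uniform signs. Let $\mathbf R$ select independent uniform coordinates $R(1),\dots,R(m)$. Both $D$ and $R$ are redrawn each round, independently of the updates.

**Compression.** Client $u$ sends $\mathbf R\,\mathcal Q(\alpha\mathbf{HD}v^u)$. The map $\mathcal Q$ rounds each entry without bias to an adjacent integer, independently across entries and clients.

**Aggregation and decompression.** The sum of the messages is multiplied by $\frac{\eta d}{m\alpha K}\mathbf{DHR}^\top$ to obtain $Y$. The model is updated by $w_{t+1}=w_t+Y$.

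**Representation.** Fix the client updates and put

$$g=\frac\eta K\sum_uv^u,\qquad \nu^2=\frac{\eta^2d}{4K\alpha^2},\qquad G^2=\|g\|^2+\nu^2.$$

Let $\xi$ be $\eta/(\alpha K)$ times the sum of the rounding errors, and let $y=\mathbf{HD}g+\xi$. Then

$$Y=D\odot b,\qquad b=\frac1m\sum_{k=1}^mz_kh_k,\qquad z_k=\sqrt d\,y_{R(k)},\qquad h_k=\sqrt d\,\mathbf He_{R(k)}\in\{\pm1\}^d.\tag{2}$$

Given $D$, each $\xi_i$ is centered and sub-Gaussian with variance proxy $\nu^2/d$, by Hoeffding's lemma. Given $(D,\xi)$, the vectors $z_kh_k$ are i.i.d. with mean $\mathbf Hy$ and second moment $d\|y\|^2$. Hence

$$\mathbb EY=g,\qquad \mathbb E\|Y\|^2\le\Big(1+\frac{d-1}m\Big)G^2.\tag{3}$$

### B. A Gaussian Variant

FedSSA-G makes three changes.

- **Gaussian multipliers.** The entries of $D$ are independent standard Gaussians.
- **Subtractive dither.** Each client adds its own uniform vector from $[-\frac12,\frac12]^d$ and rounds to the nearest integers. The dithers come from shared randomness, and the decoder subtracts their sum. The rounding errors are then uniform and independent of $D$ [6].
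- **Variance equalization.** The decoder computes $b$ as in (2) and sets $\beta^2=\|b\|_{[m]}^2/m$. It outputs $Y_i=D_ib_i+\sqrt{(\beta^2-b_i^2)_+}\,Z_i$, with fresh standard Gaussians $Z_i$.

Each message still consists of $m$ integers computed in $O(d\log d)$ time. The bound on $\xi$ and the identity $\mathbb EY=g$ are unchanged.

### C. Analysis of the Sketches

In the next two theorems, $F\ge F_*$ is $L$-smooth, and the point $w$ and the client updates are arbitrary and fixed. The proofs are in Appendix A.

**Theorem 1.** *For QSRHT Sketch and every integer $J\ge1$,*

$$\mathbb EF(w+Y)\le F(w)+\langle\nabla F(w),g\rangle+C\ell\Big(\frac\tau m+L\ell J^2\Big)G^2+2^{-J}\big(F(w)-F_*\big).\tag{4}$$

*If $\tau$ is replaced by $\tau_*$, then (4) holds with $J=1$ and without its last term.*

**Theorem 2.** *For the sketch of FedSSA-G,*

$$\mathbb EF(w+Y)\le F(w)+\langle\nabla F(w),g\rangle+C\ell\Big(\frac{\tau_{\rm tr}}m+L\Big)G^2.$$

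### D. Convergence Analysis

**Assumptions.** We use the assumptions of [1], in the form its proof requires.

**Assumption 1** (Smoothness). *Each $\nabla F_u$ is $L$-Lipschitz.*

**Assumption 2** (Unbiasedness). *Given the past, a stochastic gradient of client $u$ at $w$ has mean $\nabla F_u(w)$. Different clients sample independently.*

**Assumption 3** (Bounded variance). *Each stochastic gradient has conditional variance at most $\sigma_L^2$. Moreover, $\|\nabla F_u(w)-\nabla F(w)\|\le\sigma_G$ for all $u$ and $w$.*

**Convergence analysis.** Define

$$V=\frac{\sigma_L^2}{KE}+\frac d{4KE^2\alpha^2}+\frac{N-K}{K(N-1)}\sigma_G^2,\qquad \zeta^2=\sigma_G^2+\frac{\sigma_L^2}E.$$

The last term of $V$ is zero when $K=N$. Our main result is proved in Appendix B.

**Theorem 3.** *Let Assumptions 1–3 hold. For a sufficiently large absolute constant $C$, define $\Lambda$ as follows.*

*(a) For FedSSA,*
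$$\Lambda=\min\Big\{\Lambda_0,\ C\ell\Big(\frac\tau m+L\ell\log_2^2(2T)\Big),\ C\ell\Big(\frac{\tau_*}m+L\ell\Big)\Big\}.$$

*(b) For FedSSA-G,*
$$\Lambda=C\ell\Big(\frac{\tau_{\rm tr}}m+L\Big).$$

*In either case, if $\eta\le\min\{\frac1{8EL},\frac1{E\Lambda}\}$, then*

$$\min_{0\le t<T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{14\Delta}{\eta ET}+13\,\eta E\Lambda V+35\,\eta^2E^2L^2\zeta^2.\tag{5}$$

*For a suitable constant step size, the right side is*

$$O\left(\sqrt{\frac{\Lambda\Delta V}T}+\Big(\frac{L\Delta\zeta}T\Big)^{2/3}+\frac{\Lambda\Delta}T\right).\tag{6}$$

For $K=N$, bound (5) is (1) with $\Lambda$ in place of $\Lambda_0$. In case (a), $\Lambda\le\Lambda_0$, so every step size allowed in [1] remains allowed.

**Sketch size selection.** Taking $m=\max\{1,\lceil\tau/L\rceil\}$ gives $\Lambda=\tilde O(L)$. Apart from rounding, FedSSA then matches the uncompressed FedAvg bound of the same form up to logarithms. Under the rule $\alpha^2\ge dr/K$ of [1], the rounding term of $V$ is at most $1/(4rE^2)$, so it does not grow with $d$.

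## V. EVALUATION

Our evaluation is analytical. The proofs are in Appendix C.

**Comparison with spectral measures.** The first example is a normalized two-layer linear model with a bounded loss.

**Proposition 1.** *For $w=(u,v)\in\mathbb R^{d/2}\times\mathbb R^{d/2}$, let*

$$F(w)=\psi\Big(\frac{\langle u,v\rangle}{\sqrt{d+\|w\|^2}}\Big),\qquad \psi(q)=1-e^{-(q-1)^2}.$$

*Then $0\le F\le1$ and $L,\tau=O(1)$, whereas $\tau_*\ge c\sqrt d$. Every $\mathbf A\succeq0$ satisfying $\nabla^2F\preceq\mathbf A$ everywhere has trace at least $c\sqrt d$.*

With a constant number of counters, (1) has a factor of order $d$ on this loss. The spectral measures are at least of order $\sqrt d$. The factor in Theorem 3(a) is polylogarithmic in $d$ and $T$.

**Tightness.** The factor $L+\tau/m$ cannot be lowered in the noise term or the last term of (6).

**Theorem 4.** *Fix $L,\Delta>0$, $\sigma_L\ge0$ and an integer $1\le k\le d$. Put $\bar\Lambda=L+kL/m$. For every constant step size $\eta\le1/(8EL)$, there is an instance of Assumptions 1–3 with $\sigma_G=0$, $\tau\le kL$ and initial gap $\Delta$ on which FedSSA satisfies*

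$$\min_{0\le t\le T}\mathbb E\|\nabla F(w_t)\|^2\ge c\min\left\{L\Delta,\ \sqrt{\frac{\bar\Lambda\Delta\sigma_L^2}{KET}}+\frac{\bar\Lambda\Delta}T\right\}.$$

**The need for the variant.** Theorem 1 becomes false if $\tau$ is replaced by $\tau_{\rm tr}$.

**Proposition 2.** *Let $m$ be odd, $\eta=1$ and $\alpha=\sqrt d$, and let every client update equal $e_1$, so that $G^2\le5/4$. There is $F\ge0$ with $L\le4\pi^2$, $\tau_{\rm tr}\le2\pi^2$, $F(0)=0$ and $\nabla F(0)=0$ for which QSRHT Sketch always gives $F(Y)=d/m^2$.*

## VI. RELATED WORK

**Curvature-based analyses.** The closest results are [3]–[5], and the idea of replacing dimension by total curvature comes from this line of work. CORE [3] uses shared dense Gaussian directions. Shrivastava et al. [4] use spectral properties of deep models together with a Polyak–Łojasiewicz condition. Chen et al. [5] treat adaptive server optimizers through the sum of absolute Hessian eigenvalues. Related conditions appear in zeroth-order optimization [7], [8]. For exactly isotropic Gaussian noise, a signed-trace bound follows directly from the heat equation. Our contribution concerns fast integer sketches, whose noise is not of that form.

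**Worst-case analyses.** Without curvature restrictions, the analyses of linear sketches in [1], [9] depend polynomially on the compression ratio. Methods with client memory can move this dependence to lower-order terms [10], [11]. Huang et al. [10] show that it cannot be removed for zero-respecting algorithms. These results are consistent with ours, since $\tau$ can equal $dL$.

**Proof techniques.** Controlling dependence by mutual information follows Russo and Zou [12] and Xu and Raginsky [13]. We also use Stein kernels [14] and Talagrand's transport inequality [15]. Gaussian diagonals were combined with Hadamard transforms in Fastfood [16]. Our treatment of local drift is standard [2].

## VII. CONCLUSION

Under its original assumptions, FedSSA pays $\tilde O(L+\tau/m)$ for compression, where $\tau$ is a global bound on the Hessian diagonal. A Gaussian variant needs only the signed trace. We have not optimized the constants, and we do not know whether the logarithms are necessary.

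## REFERENCES

[1] "FedSSA: Reducing overhead of additive cryptographic methods in federated learning with sketch," manuscript, Paper ID 465.

[2] H. Yang, M. Fang, and J. Liu, "Achieving linear speedup with partial worker participation in non-IID federated learning," arXiv:2101.11203, 2021.

[3] P. Yue et al., "CORE: Common random reconstruction for distributed optimization with provable low communication complexity," arXiv:2309.13307, 2023.

[4] M. Shrivastava, B. Isik, Q. Li, S. Koyejo, and A. Banerjee, "Sketching for distributed deep learning: A sharper analysis," in *Proc. of NeurIPS*, 2024.

[5] Z. Chen, Q. Li, and A. Banerjee, "Sketched adaptive federated deep learning: A sharp convergence analysis," arXiv:2411.06770, 2024.

[6] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. on Information Theory*, 1993.

[7] S. Malladi et al., "Fine-tuning language models with just forward passes," in *Proc. of NeurIPS*, 2023.

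[8] Y. Peng, Z. Tang, and W. Jia, "Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace," arXiv:2610.27550, 2026.

[9] Z. Song, Y. Wang, Z. Yu, and L. Zhang, "Sketching for first order method: Efficient algorithm for low-bandwidth channel and vulnerability," in *Proc. of ICML*, 2023.

[10] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," arXiv:2206.03665, 2022.

[11] X. Huang, P. Li, and X. Li, "Stochastic controlled averaging for federated learning with communication compression," arXiv:2308.08165, 2023.

[12] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. of AISTATS*, 2016.

[13] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *Proc. of NeurIPS*, 2017.

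[14] C. Stein, *Approximate Computation of Expectations*. IMS, 1986.

[15] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis*, 1996.

[16] Q. Le, T. Sarlós, and A. Smola, "Fastfood: Approximating kernel expansions in loglinear time," in *Proc. of ICML*, 2013.

## APPENDIX A: PROOFS OF THEOREMS IN SECTION IV-C

We first list standard facts, then prove four lemmas, and finally prove the two theorems.

Convolution with a symmetric mollifier preserves the bounds $L,\tau,\tau_{\rm tr},\tau_*$ and $F\ge F_*$. It also approximates $F$ and $\nabla F$ uniformly. We may therefore assume that $F$ is infinitely differentiable.

Below, $Z\sim N(0,I)$. For a random vector $X$, we write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

**Standard facts.**

- **(F1)** If $h$ is $M$-smooth and bounded below, then $\|\nabla h\|^2\le2M(h-\inf h)$.
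- **(F2)** If the law of $X$ has relative entropy $\kappa$ with respect to $N(0,\beta^2I)$, then some coupling satisfies $\mathbb E\|X-\beta Z\|^2\le2\beta^2\kappa$ [15].
- **(F3)** If $Z_1,Z_2$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then $\operatorname{Var}\mathbb E[h(Z_2)\mid Z_1]\le\rho^2\operatorname{Var}h(Z_2)$. Indeed, conditioning multiplies the Hermite component of degree $j$ by $\rho^j$.
- **(F4)** Let $X_k$ be independent vectors and $\varepsilon_k$ independent uniform signs. For any norm, the $L^4$ norm of $\|\sum_k(X_k-\mathbb EX_k)\|$ is at most twice that of $\|\sum_k\varepsilon_kX_k\|$.

**Perturbed counters.** For $0\le\sigma\le G$, let $z'=z+\sigma Z'$, where $Z'\sim N(0,I_m)$ is independent of everything else. Put $b'=\frac1m\sum_kz'_kh_k$.

**Lemma 1.** *For both sketches, $\mathbb E\|z'\|^4\le Cm^2G^4$ and $\mathbb E\|b'\|_{[m]}^4\le C\ell^2G^4$.*

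*Proof.* Each $\sqrt d\,y_i$ is sub-Gaussian with proxy $G^2$. Thus $\mathbb E(z'_k)^4\le CG^4$ and $\mathbb E\|y\|^4\le CG^4$. The first claim follows by Jensen's inequality.

Given $y$, the vectors $z'_kh_k$ are i.i.d. with mean $\mathbf Hy$, and $\|\mathbf Hy\|_{[m]}\le\|y\|$. By (F4), it remains to bound $x=\frac1m\sum_k\varepsilon_kz'_kh_k$.

Condition on $(R,z')$ and put $s^2=\|z'\|^2/m^2$. Hoeffding's inequality gives $\Pr(x_i^2>t)\le2e^{-t/(2s^2)}$. Integrating this tail gives

$$\big(\mathbb E(x_i^2-t)_+^2\big)^{1/2}\le4s^2e^{-t/(4s^2)}.$$

Now use $\|x\|_{[m]}^2\le mt+\sum_i(x_i^2-t)_+$ with $t=4s^2\ell$. Minkowski's inequality yields

$$\big(\mathbb E[\|x\|_{[m]}^4\mid R,z']\big)^{1/2}\le4ms^2\ell+4ds^2e^{-\ell}\le8\ell\|z'\|^2/m.$$

Squaring and applying the first claim completes the proof. □

**Lemma 2.** *For QSRHT Sketch, take $\sigma^2=G^2/r$. Let $\kappa=\kappa(R,z')$ be the relative entropy of the conditional law of $D$ given $(R,z')$ with respect to the uniform law. Then $\mathbb E\kappa^2\le Cm^2\ell^2$.*

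*Proof.* The conditional density $p(z'\mid D,R)$ is a mixture of Gaussian densities, so it is at most $(2\pi\sigma^2)^{-m/2}$. Let $q$ be the density of $N(0,G^2I_m)$. Since $D$ is independent of $R$, Bayes' rule gives

$$0\le\kappa\le\ln\frac{(2\pi\sigma^2)^{-m/2}}{p(z'\mid R)}=\frac m2\ln r+\frac{\|z'\|^2}{2G^2}+\ln\frac{q(z')}{p(z'\mid R)}.$$

Lemma 1 controls the middle term. For the last term, use $(\ln x)_+^2\le x$ and $\mathbb E[q(z')/p(z'\mid R)]\le1$. □

Let $\varphi$ be the standard normal density and $\bar\Phi$ its upper tail. For $|a|\le1$, define the density

$$p_a(s)=(1+a\operatorname{sgn}s)\,\varphi(s).$$

Its mean is $\mu_a=a\sqrt{2/\pi}$, and $(p_a+p_{-a})/2=\varphi$.

**Lemma 3.** *Let $X$ have independent coordinates, where $X_i/\beta$ has density $p_{a_i}$. Then, for every $x$,*

$$|\mathbb EF(x+X)-F(x+\mathbb EX)|\le\tau\beta^2.$$

*Proof.* Direct integration on each half-line gives

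$$\int_s^\infty(s'-\mu_a)p_a(s')\,ds'=\theta_a(s)p_a(s),\qquad \theta_a(s)=1-\mu_a\operatorname{sgn}(s)\frac{\bar\Phi(|s|)}{\varphi(s)}.$$

Since $\bar\Phi(|s|)\le\sqrt{\pi/2}\,\varphi(s)$, we have $0\le\theta_a\le2$. For $U\sim p_a$ and Lipschitz $h$, integration by parts gives $\mathbb E(U-\mu_a)h(U)=\mathbb E\theta_a(U)h'(U)$.

Put $x_s=x+\mathbb EX+s(X-\mathbb EX)$. Applying the identity in each coordinate gives

$$\frac d{ds}\mathbb EF(x_s)=s\beta^2\,\mathbb E\sum_i\theta_{a_i}(X_i/\beta)\,\partial_{ii}F(x_s).$$

The right side is at most $2s\beta^2\tau$ in magnitude. Integrate over $s\in[0,1]$. □

**Lemma 4.** *For every $x$, every $\beta>0$ and every integer $J\ge1$,*

$$\big(\mathbb E\|\nabla F(x+\beta Z)-\nabla F(x)\|^2\big)^{1/2}\le8J\beta\sqrt{L\tau}+\sqrt{2^{1-J}L(F(x)-F_*)}.$$

*The left side is also at most $4\beta\sqrt{L\tau_*}$.*

*Proof.* Let $P_tF(x)=\mathbb EF(x+\sqrt tZ)$. Lemma 3 with all $a_i=0$ gives $|P_tF-F|\le\tau t$ everywhere. The function $P_tF-F$ is $2L$-smooth, so (F1) gives

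$$\|\nabla P_tF-\nabla F\|\le3\sqrt{L\tau t}\quad\text{everywhere}.\tag{7}$$

Let $B_t$ be standard Brownian motion, and define $v(t)=\big(t^{-1}\operatorname{Var}\nabla F(x+B_t)\big)^{1/2}$. We have

$$\nabla P_tF(x+B_t)=\mathbb E[\nabla F(x+B_{2t})\mid B_t].$$

By (F3) with $\rho=2^{-1/2}$, this vector has variance at most $t\,v(2t)^2$. Combining this with (7) gives

$$v(t)\le v(2t)+3\sqrt{L\tau}.$$

On the other hand, (F1) gives

$$t\,v(t)^2\le2L\big(P_tF(x)-F_*\big)\le2L\big(F(x)-F_*+\tau t\big).$$

Apply the first inequality $J$ times, starting from $t=\beta^2$, and then apply the second. This yields

$$\beta v(\beta^2)\le(3J+\sqrt2)\beta\sqrt{L\tau}+\sqrt{2^{1-J}L(F(x)-F_*)}.$$

Adding the bias bound (7) proves the first claim.

For the second claim, the Gaussian Poincaré inequality gives $v(t)^2\le\sup\|\nabla^2F\|_{\rm F}^2\le L\tau_*$. Add (7) and use $\tau\le\tau_*$. □

### A. Proof of Theorem 1

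Define

$$f(x)=F(w+x)-F(w)-\langle\nabla F(w),x\rangle.$$

Then $f(x)\le\frac L2\|x\|^2$ and $\|\nabla f(x)\|\le L\|x\|$, and Lemma 3 applies to $f$. Since $\mathbb EY=g$, it suffices to bound $\mathbb Ef(Y)$.

**Step 1: Perturb the counters.** Take $\sigma^2=G^2/r$ and $Y'=D\odot b'$. Given $Y$, the difference $Y'-Y$ is centered, with second moment $r\sigma^2=G^2$. Smoothness gives

$$\mathbb Ef(Y)\le\mathbb Ef(Y')+LG^2/2.\tag{8}$$

**Step 2: Gaussianize the small coordinates.** Let $\mathcal H$ index the $m$ entries of $b'$ that are largest in magnitude, with ties broken by index. Put

$$\Gamma=\|b'\|_{[m]},\qquad \beta^2=\frac{\pi\Gamma^2}{2m}.$$

These are functions of $(R,z')$, and $\Gamma>0$ almost surely. Let $\mu$ equal $Y'$ on $\mathcal H$ and zero elsewhere, so that $\|\mu\|=\Gamma$.

Set $a_i=0$ for $i\in\mathcal H$, and $a_i=\sqrt m\,D_ib'_i/\Gamma$ otherwise. Then $|a_i|\le1$. Given $(D,R,z')$, draw $X$ as in Lemma 3. The conditional mean of $\mu+X$ is $Y'$, so

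$$\mathbb Ef(Y')\le\mathbb Ef(\mu+X)+\tau\,\mathbb E\beta^2.\tag{9}$$

**Step 3: Decouple.** Condition on $\mathcal F=(R,z',D_{\mathcal H})$, which determines $\mu$ and $\beta$. Let $\kappa'$ be the relative entropy of the conditional law of the remaining signs with respect to the uniform law. The chain rule gives $\mathbb E[\kappa'\mid R,z']\le\kappa$.

The vector $X$ is the output of a fixed channel applied to these signs. Because $(p_a+p_{-a})/2=\varphi$, the channel maps uniform signs to $N(0,\beta^2I)$. By data processing and (F2), there is a conditional coupling with

$$\mathbb E[\|X-\beta Z\|^2\mid\mathcal F]\le W^2:=2\beta^2\kappa'.$$

Smoothness and the Cauchy–Schwarz inequality now give

$$\mathbb E[f(\mu+X)\mid\mathcal F]\le\mathbb E_Zf(\mu+\beta Z)+W\big(\mathbb E_Z\|\nabla f(\mu+\beta Z)\|^2\big)^{1/2}+\frac L2W^2.\tag{10}$$

**Step 4: Bound the Gaussian terms.** By Lemma 3, the first term of (10) is at most $\frac L2\Gamma^2+\tau\beta^2$.

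Put $A=F(w+\mu)-F_*$. Smoothness and (F1) give $A\le2(F(w)-F_*)+L\Gamma^2$. By Lemma 4 at $w+\mu$ and Young's inequality, the second term of (10) is at most

$$W\Big(L\Gamma+8J\beta\sqrt{L\tau}+\sqrt{2^{1-J}LA}\Big)\le\frac L2(\Gamma^2+W^2)+\tau\beta^2+16J^2LW^2+2^{-J-1}A+LW^2.$$

Therefore

$$\mathbb E[f(\mu+X)\mid\mathcal F]\le2\tau\beta^2+2L\Gamma^2+18J^2LW^2+2^{-J}(F(w)-F_*).\tag{11}$$

Lemmas 1 and 2 give

$$\mathbb E\Gamma^2\le C\ell G^2,\qquad \mathbb E\beta^2\le\frac{C\ell G^2}m,\qquad \mathbb EW^2\le2\sqrt{\mathbb E\beta^4\;\mathbb E\kappa^2}\le C\ell^2G^2.$$

Combining these bounds with (8), (9) and (11) proves (4). Using the second claim of Lemma 4 in Step 4 proves the version with $\tau_*$. □

### B. Proof of Theorem 2

Keep the function $f$ and put $\Gamma=\|b\|_{[m]}$. Let $\mathbf P$ be the orthogonal projection onto the span of $h_1\odot g,\dots,h_m\odot g$. Since

$$z_k=\langle h_k\odot g,D\rangle+\sqrt d\,\xi_{R(k)},$$

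the vector $b$ is determined by $\mathcal F=(R,\xi,\mathbf PD)$.

The vector $D$ is Gaussian and independent of $(R,\xi)$. Given $\mathcal F$, the vector $(I-\mathbf P)D$ therefore has law $N(0,I-\mathbf P)$. Writing $\mathbf B=\operatorname{diag}(b)$, we conclude that $Y$ is conditionally Gaussian with mean and covariance

$$\mu=\mathbf{BP}D,\qquad \Sigma=\beta^2I+\operatorname{diag}\big((b_i^2-\beta^2)_+\big)-\mathbf{BPB}.$$

Both $\operatorname{diag}((b_i^2-\beta^2)_+)$ and $\mathbf{BPB}$ are positive semidefinite with trace at most $\Gamma^2$. For the first matrix, only the $m$ largest magnitudes can exceed $\beta$. For the second, $0\le\mathbf P_{ii}\le1$ and $\sum_i\mathbf P_{ii}\le m$.

Gaussian integration by parts gives

$$\mathbb E[f(Y)\mid\mathcal F]-f(\mu)=\int_0^1s\,\mathbb E_Z\operatorname{tr}\big(\Sigma\nabla^2f(\mu+s\Sigma^{1/2}Z)\big)\,ds\le\frac{\tau_{\rm tr}\beta^2}2+L\Gamma^2.$$

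It remains to bound $f(\mu)\le\frac L2\|\mu\|^2$. Given $(R,\xi)$, both $b_i$ and $(\mathbf PD)_i$ are Gaussian, and the latter has second moment $\mathbf P_{ii}$. Every Gaussian variable $U$ satisfies $\mathbb EU^4\le3(\mathbb EU^2)^2$. The Cauchy–Schwarz inequality thus gives

$$\mathbb E\|\mu\|^2\le3\,\mathbb E\sum_ib_i^2\mathbf P_{ii}\le3\,\mathbb E\Gamma^2.$$

Hence $\mathbb Ef(Y)\le\big(\frac{\tau_{\rm tr}}{2m}+\frac52L\big)\mathbb E\Gamma^2$. Lemma 1 with $\sigma=0$ completes the proof. □

## APPENDIX B: PROOF OF CONVERGENCE

*Proof of Theorem 3.* In case (a), use either (3) with smoothness, or Theorem 1 with $J=\max\{1,\lceil\log_2T\rceil\}$, or its $\tau_*$ version, according to which term attains the minimum. In case (b), use Theorem 2. Given $w_t$ and the client updates, we obtain

$$\mathbb EF(w_{t+1})\le F(w_t)+\langle\nabla F(w_t),g\rangle+\frac\Lambda2(\|g\|^2+\nu^2)+\frac{F(w_t)-F_*}T.\tag{12}$$

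**Decomposition.** Now condition only on the history before round $t$. Put $a=\nabla F(w_t)$, $\gamma=\eta E$ and $U=\gamma^2L^2\zeta^2$. Write $g=-\gamma(a+p+n)$, where

$$p=\frac1{KE}\sum_{u\text{ selected}}\sum_{j=0}^{E-1}\big(\nabla F_u(w^u_{t,j})-\nabla F_u(w_t)\big).$$

The vector $n$ is the sum of the client sampling error at $w_t$ and the averaged gradient noise. These two parts are centered and orthogonal, so

$$\mathbb En=0,\qquad \mathbb E\|n\|^2+\nu^2/\gamma^2\le V.$$

**Local drift.** For a selected client, let $\delta=\max_{j\le E}\mathbb E\|w^u_{t,j}-w_t\|^2$, which is finite. Split each local gradient into $\nabla F_u(w_t)$, noise and drift. This gives

$$\delta\le3\gamma^2\big(\|\nabla F_u(w_t)\|^2+\sigma_L^2/E+L^2\delta\big).$$

Since $\gamma L\le1/8$, it follows that $\delta\le8\gamma^2(\|a\|^2+\zeta^2)$. By Jensen's inequality,

$$\mathbb E\|p\|^2\le\tfrac18\|a\|^2+8U.\tag{13}$$

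**One round.** We use $\|x+x'\|^2\le\frac54\|x\|^2+5\|x'\|^2$ and $\gamma\Lambda\le1$ to get

$$\mathbb E\Big[\langle a,g\rangle+\frac\Lambda2(\|g\|^2+\nu^2)\Big]\le\gamma\,\mathbb E\Big[-\langle a,a+p\rangle+\tfrac58\|a+p\|^2\Big]+\tfrac52\gamma^2\Lambda V.$$

The bracket on the right equals

$$-\tfrac38\|a\|^2+\tfrac14\langle a,p\rangle+\tfrac58\|p\|^2\le-\tfrac5{16}\|a\|^2+\tfrac78\|p\|^2.$$

By (13), its expectation is at most $-\frac15\|a\|^2+7U$. With $\Delta_t=\mathbb EF(w_t)-F_*$, inequality (12) becomes

$$\Delta_{t+1}\le\Big(1+\frac1T\Big)\Delta_t-\frac\gamma5\Big(\mathbb E\|\nabla F(w_t)\|^2-35U-13\gamma\Lambda V\Big).$$

**Summation.** Multiply by $(1+1/T)^{-t-1}$ and sum over $0\le t<T$. The terms $\Delta_t$ telescope, and the weights sum to at least $T/e$. Since $5e<14$, this proves (5).

Finally, $\Lambda\ge L$, so the choice

$$\gamma=\min\Big\{\frac1{8\Lambda},\ \sqrt{\frac\Delta{\Lambda VT}},\ \Big(\frac\Delta{L^2\zeta^2T}\Big)^{1/3}\Big\}$$

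is admissible. Substituting it in (5) gives (6). □

## APPENDIX C: PROOFS OF RESULTS IN SECTION V

### A. Proof of Proposition 1

Let $\mathbf S$ be the matrix that swaps $u$ and $v$. Put $\rho=\sqrt{d+\|w\|^2}$ and $q=\langle u,v\rangle/\rho$, so that $|q|\le\rho/2$. Then

$$\nabla q=\frac{\mathbf Sw}\rho-\frac{qw}{\rho^2},\qquad \nabla^2q=\frac{\mathbf S}\rho-\frac{qI}{\rho^2}-\frac{\mathbf Sww^\top+ww^\top\mathbf S}{\rho^3}+\frac{3q\,ww^\top}{\rho^4}.$$

The functions $\psi'$, $\psi''$ and $q\psi'(q)$ are bounded. Hence

$$\nabla^2F=\frac{\psi'(q)}\rho\mathbf S-\frac{q\psi'(q)}{\rho^2}I+\mathbf M,\qquad \|\mathbf M\|_*\le C.$$

Since $\mathbf S$ has zero diagonal and $\rho^2\ge d$, we get $L,\tau=O(1)$.

At $w=0$, the Hessian is $-\frac2{e\sqrt d}\mathbf S$. Its positive eigenvalues sum to $\sqrt d/e$. This bounds both $\tau_*$ and $\operatorname{tr}\mathbf A$ from below. □

### B. Proof of Theorem 4

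We use two instances, each with identical clients. Let $\gamma=\eta E$.

**Small steps.** Take $F(w)=\frac\lambda2\langle e_1,w\rangle^2$ with $\lambda=\min\{L,1/(2\gamma T)\}$, exact gradients and $F(w_0)=\Delta$. By unbiasedness,

$$\mathbb E\langle e_1,w_t\rangle=(1-\eta\lambda)^{Et}\langle e_1,w_0\rangle.$$

The factor is at least $1/2$ for $t\le T$. Jensen's inequality gives

$$\mathbb E\|\nabla F(w_t)\|^2\ge\frac{\lambda\Delta}2=\min\Big\{\frac{L\Delta}2,\frac\Delta{4\gamma T}\Big\}.\tag{14}$$

**Large steps.** Let $\mathbf P$ project onto the first $k$ coordinates. Take $F(w)=\frac L2\|\mathbf Pw\|^2$ with $F(w_0)=\Delta$ and independent symmetric gradient noise $\pm\sigma_Le_1$. Then $g=-\theta\mathbf Pw_t+n$, where $n$ is centered and parallel to $e_1$, and

$$\theta=1-(1-\eta L)^E\in[\gamma L/2,\gamma L],\qquad s^2:=\mathbb E\|n\|^2\ge\frac{3\gamma^2\sigma_L^2}{4KE}.$$

Without rounding, (2) gives

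$$Y_i-g_i=\sum_{j\ne i}A_{ij}D_iD_jg_j,$$

where $A_{ij}$ is an average of $m$ independent uniform signs and is independent of $D$. Rounding is centered given $(D,R)$, so it only adds variance. Thus, given the client updates, $Y_i$ has variance at least $(\|g\|^2-g_i^2)/m$.

Put $x_t=\mathbb E\|\mathbf Pw_t\|^2$ and $\omega=1+\frac{k-1}m$. Summing the variances over $i\le k$ gives

$$x_{t+1}\ge(1-2\theta+\omega\theta^2)x_t+\omega s^2.\tag{15}$$

By induction, $x_t\ge\min\{x_0,\omega s^2/(2\theta)\}$. Since $L\omega\ge\bar\Lambda/2$,

$$\mathbb E\|\nabla F(w_t)\|^2=L^2x_t\ge\min\Big\{2L\Delta,\ \frac{3\gamma\bar\Lambda\sigma_L^2}{16KE}\Big\}.\tag{16}$$

If $\gamma\bar\Lambda\ge8$, then $\omega\theta\ge2$. In that case (15) gives $L^2x_t\ge2L\Delta$ for all $t$, which proves the theorem.

Otherwise $\Delta/(\gamma T)\ge\bar\Lambda\Delta/(8T)$. Choose the instance with the larger of the bounds (14) and (16). The larger of their two $\gamma$-dependent terms is at least their geometric mean, which is of order $\sqrt{\bar\Lambda\Delta\sigma_L^2/(KET)}$. The claim follows. □

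### C. Proof of Proposition 2

Let

$$s(x)=-\sum_i\cos(\pi mx_i),\qquad F=\frac{s_+^2}{m^2d}.$$

The function $F$ is continuously differentiable and vanishes near the origin. Where $s>0$,

$$\nabla^2F=\frac2{m^2d}\big(\nabla s\nabla s^\top+s\nabla^2s\big).$$

We have $\|\nabla s\|^2\le\pi^2m^2d$, $\|\nabla^2s\|\le\pi^2m^2$, $s\le d$ and $\operatorname{tr}\nabla^2s=-\pi^2m^2s$. Therefore $L\le4\pi^2$ and $\tau_{\rm tr}\le2\pi^2$.

The entries of $\alpha\mathbf{HD}e_1$ are signs, so there is no rounding error. By (2), each $mY_i$ is a sum of $m$ signs, and is therefore an odd integer. Hence $s(Y)=d$ and $F(Y)=d/m^2$. □
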